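# Causal tree search for sparse integer least squares: the exact tradeoff between complexity and reliability on Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-aware sphere decoding looks for a sparse integer vector by searching a tree. We determine how likely the best causal search of this tree is to lose the true vector under a given node budget. A search is causal if its choices at each level use only the projected observations belonging to that level. The matrix and the noise are i.i.d. Gaussian, and the unknown is uniform among the vectors over a finite alphabet with at most a fixed fraction of nonzero entries. With $m$ unknowns, $n$ equations and noise variance $\sigma^2$, we assume $\log m\ll\sigma^2=O(m)$ and $n-m=O(\sigma^2)$. For a budget $e^{R\sigma^2}$, the optimal loss probability is $e^{-(E(R)+o(1))\sigma^2}$ at every continuity point of an explicit single-letter function $E$. A sparsity-aware $K$-best search attains it, and no column ordering computed from the matrix improves it. The main step is the exact error exponent of list decoding for a Gaussian linear system with constant-composition input. This exponent can be non-convex, so it is not in general the Legendre transform of the moment exponents. For square systems at high SNR, we obtain the sharp budget threshold in closed form.

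## I. Introduction

Let $H\in\mathbb R^{n\times m}$ and $y\in\mathbb R^n$, and let $\mathcal D$ be a finite set of integers. The sparse integer least-squares problem is
$$
\min\{\|y-Hx\|^2:\ x\in\mathcal D^m,\ \|x\|_0\le l\}. \tag{1}
$$
Its solution is the maximum-likelihood (ML) estimate of a sparse vector observed in Gaussian noise. Sphere decoding [2] solves such problems by pruning a tree of partial vectors. Barik and Vikalo [1] added the sparsity constraint to the pruning rule. Following [3], they computed the expected complexity for binary and ternary alphabets and studied its variance. They left the higher moments and the tail of the complexity as open questions.

The tail matters because a receiver has a fixed budget. Its designer needs to know how often that budget is insufficient, and whether another pruning rule would do better. We answer these questions for the best search in a class that contains the fixed-radius decoder of [1], statistical pruning [4], $K$-best detection [5] and stack decoding [6] on the same tree.

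The expected complexity of sphere decoding is exponential at fixed SNR [7]. Tail results are available in fixed dimension, either for infinite lattices [8] or as the SNR grows [9], [10]. For tree codes on memoryless channels there is a classical theory. Jacobs and Berlekamp [11] and Arıkan [12] bound the computation of sequential decoders by the rank of the true path at a single level, and the tail of that rank is governed by the sphere-packing exponent [13]. We use their reduction. In our problem, however, each level is a dense linear system, to which the memoryless theory does not apply.

The typical behavior of such a system is given by the replica formula of Tanaka [14] and Guo and Verdú [15], proved in [16], [17]. We need its large deviations. In spin glasses these have been obtained by computing real moments of the partition function and taking a Legendre transform [18], [19]. That route yields only the convex envelope of a tail exponent.

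Under the assumptions of Section II, our results are as follows.

- Theorem 1 gives the whole upper tail of the rank of the true vector, for a Gaussian linear system with constant-composition input. This is the optimal error exponent of list decoding, with no restriction on the decoder. Proposition 1 shows that it can be non-convex.
- Theorem 2 gives the optimal exponent of causal tree search at all but countably many rates. It holds on average and for a typical matrix, and it allows any column order computed from the matrix.
- Theorem 3 gives a sharp threshold for the budget. For square systems with $\log m\ll\sigma^2\ll m/\log m$, the number of nodes per level that a causal search needs in order to solve (1) is
$$
\exp\Big\{\Big(\max_{\gamma>0}\frac\gamma2\big(e^{2h(Q_*,\gamma)}-1\big)+o(1)\Big)\sigma^2\Big\}.
$$
Here $h(Q_*,\gamma)$ is the conditional entropy of one symbol observed through a scalar Gaussian channel.

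To prove Theorem 1 we add one equation at a time, as in [16], and use a maximum principle modeled on Mourrat's Hamilton–Jacobi method [20]. The new ingredient is a smooth version of the list-error probability in which the logarithm of the list size is one of the variables of the equation.

The converse for tree search concerns causal searches only. It does not cover radius updates, look-ahead bounds such as those proposed in [1, Sec. V], regularized or lattice-reduced trees, or orderings that depend on $y$. Other methods can be much faster. For example, square binary systems can be decoded in polynomial time down to the ML recovery threshold [21]. We also do not compute the tail of the fixed-radius decoder itself.

Section II describes the algorithms. Section III treats one level of the tree, and Section IV treats the whole tree. Section V applies the results to square systems, and Section VI concludes. The more technical lemmas are proved in the Appendix.

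## II. Algorithms

### A. Model and search tree

Let $0\in\mathcal D$ and $L=|\mathcal D|\ge2$. We observe $y=Hx_t+\nu$. The entries of $H$ are i.i.d. $\mathcal N(0,1)$, the noise $\nu$ is $\mathcal N(0,\sigma^2I)$, and $x_t$ is uniform on the feasible set of (1). These three objects are independent.

The natural scale for exponents is $N:=\sigma^2$. As $m\to\infty$, we assume
$$
\frac N{\log m}\to\infty,\qquad \frac mN\to\rho\in(0,\infty],\qquad \frac{n-m}N\to\alpha\in\mathbb R,\qquad \frac lm\to\theta\in(0,1]. \tag{2}
$$
Finite $\rho$ covers every fixed SNR and every fixed ratio $n/m$. Infinite $\rho$ covers nearly square systems with growing SNR. Logarithms are natural, and $c,C$ denote positive constants that do not depend on $N$.

A node at level $k$ is a value $x^k$ of the last $k$ coordinates. Let $\Pi_k$ be the projection onto the orthogonal complement of the first $m-k$ columns of $H$. In an orthonormal basis of its range, chosen from those columns,
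$$
\Pi_ky=A_kx_t^k+\nu_k .
$$
Here $A_k$ is a standard Gaussian matrix with $(n-m+k)_+$ rows, and $\nu_k\sim\mathcal N(0,NI)$. The decoder of [1] with radius $d$ visits the nodes satisfying $\|x^k\|_0\le l$ and $\|\Pi_ky-A_kx^k\|\le d$.

### B. Causal searches

A *causal search* first permutes the columns, in a way that may depend on $H$. For each $k$, it then visits level-$k$ nodes in the order of a list that is a function of $(H,\Pi_ky)$. It may move between levels and may stop before its lists are exhausted.

Let $\varepsilon(H,K)$ be the minimum, over causal searches, of the probability given $H$ that $x_t^k$ is not among the first $K$ entries of the $k$th list for some $k$. Independent randomization cannot lower this minimum. The quantity $\varepsilon(H,K)$ is a lower bound on two probabilities:

- the probability that a causal search keeping at most $K$ nodes per level loses $x_t$;
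- the probability that a causal search does not reach $x_t$ within its first $K$ nodes.

### C. Sparsity-aware $K$-best search

The law of $x_t^k$ is
$$
p_k(x^k)\propto\sum_{0\le i\le l-\|x^k\|_0}\binom{m-k}{i}(L-1)^i .
$$
The algorithm in Table I uses this law in its metric.

**Table I. Sparsity-aware $K$-best search, in the given column order.**

| Step | Operation |
|---|---|
| 1 | Keep the root and set $k=1$. |
| 2 | Visit all children $x^k$ of kept nodes with $p_k(x^k)>0$. |
| 3 | Keep at most $K$ of them, those with the smallest $\lVert\Pi_ky-A_kx^k\rVert^2/(2N)-\log p_k(x^k)$. |
| 4 | If $k<m$, increase $k$ and go to Step 2. Otherwise output the best kept leaf. |

Let $G_k$ be the rank of $x_t^k$ when all level-$k$ nodes are sorted by decreasing posterior probability given $(A_k,\Pi_ky)$. Ties are always broken by a fixed order. Put
$$
\varepsilon_k(A,K)=\mathbb P(G_k>K\mid A_k=A).
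$$
This is the least error probability of a list of at most $K$ nodes. The metric in Table I sorts nodes in the same order, so the algorithm retains $x_t$ whenever $\max_kG_k\le K$. Since the prior is exchangeable,
$$
\min_{\text{column orders}}\ \max_k\varepsilon_k(A_k,K)\ \le\ \varepsilon(H,K)\ \le\ \sum_k\varepsilon_k(A_k,K). \tag{3}
$$
The sum on the right, taken in the given order, also bounds the loss probability of Table I.

Running Table I with $K=1,2,4,\dots$ is again a causal search. Let $\mathcal C$ be the number of nodes it visits until it first reaches $x_t$. Then $\mathcal C\le4Lm\max_kG_k$.

## III. Tail of the Rank at One Level

In this section $N\to\infty$, $k/N\to\tau\in[0,\infty)$ and $j_N/N\to\kappa\in[0,\infty)$. The vector $X$ is uniform on the set $\mathcal T\subset\mathcal D^k$ of vectors with empirical distribution, or *type*, $Q_N$, where $Q_N\to Q$.

Write $\hat x=x/\sqrt N$. The receiver sees $j$ rows $(g_i,\ g_i\cdot\hat X+W_i)$ and an auxiliary vector $\sqrt\gamma X+W'$. All of $g_i,W_i,W'$ are independent standard Gaussians. Let $G$ be the posterior rank of $X$. The case of interest is $j=j_N$ and $\gamma=0$.

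### A. The scalar channel

Let $\phi$ denote the standard Gaussian density in any dimension, and always write $r=1+s$. Let $h(Q)$ be the entropy of $Q$. Let $h(Q,\gamma)$ be the conditional entropy of $X_1\sim Q$ given $\sqrt\gamma X_1+W_1$. Define
$$
\Gamma_Q(s,\gamma)=\inf_{\lambda\in\mathbb R^{\mathcal D}}\Big\{\log\int\Big(\sum_xe^{\lambda_x}\phi(y-\sqrt\gamma x)^{1/r}\Big)^rdy-r\sum_xQ(x)\lambda_x\Big\}-h(Q).
$$
With $\psi(\eta)=\frac12(\eta-1-\log\eta)$, the exponent we seek is
$$
\mathcal E_{\tau,\kappa,Q}(R)=\inf_{0<\eta\le1}\ \sup_{s\ge0}\ \big\{s\,[R+\kappa\psi(\eta)]-\tau\Gamma_Q(s,\eta\kappa)\big\}. \tag{4}
$$
The supremum is a rescaled sphere-packing exponent of the scalar channel at SNR $\eta\kappa$. We drop the subscripts when they are clear.

We use Arıkan's inequality [12]. Suppose that a message with prior $p$ on $M$ values is sent as $a_x$ in standard Gaussian noise. For $s\ge0$, its posterior rank satisfies
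$$
(1+\log M)^{-s}\,\Xi\le\mathbb EG^s\le\Xi,\qquad \Xi=\int\Big(\sum_x[p(x)\phi(y-a_x)]^{1/r}\Big)^rdy. \tag{5}
$$
For integer $s\ge1$ we also have
$$
\Xi\le\sum_xp(x)\Big(\sum_{x'}e^{-\|a_x-a_{x'}\|^2/(4r)}\Big)^s. \tag{6}
$$
To see this, expand the power in (5). The term indexed by $x^1,\dots,x^r$ integrates to the geometric mean over $u$ of $p(x^u)\exp(-\sum_v\|a_{x^u}-a_{x^v}\|^2/(4r))$. Bounding it by the arithmetic mean gives (6).

Fix $S>0$. For $R\in\mathbb R$, define
$$
J_N(j,\gamma,R)=\frac1N\log\mathbb E\min\{1,(Ge^{-NR})^S\}.
$$

**Lemma 1.** The function $\Gamma_Q$ is nonnegative, convex and continuously differentiable in $s\ge0$. It is Lipschitz in $\gamma$, uniformly in $s$. Moreover,
$$
\Gamma_Q(0,\gamma)=0,\qquad \partial_s\Gamma_Q(0,\gamma)=h(Q,\gamma),\qquad sh(Q)-\tfrac\gamma2\operatorname{Var}(Q)\le\Gamma_Q(s,\gamma)\le sh(Q),
$$
and
$$
J_N(0,\gamma,R)\to J_0(\gamma,R):=\min_{0\le s\le S}\{\tau\Gamma_Q(s,\gamma)-sR\}.
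$$

*Proof.* See Appendix A.

### B. A smooth list-error functional

Let $\chi(z)=(1+e^{-z/\sqrt N})^{-\sqrt N}$. Then
$$
2^{-\sqrt N}\le\frac{\chi(z)}{\min(1,e^z)}\le1,\qquad 0<(\log\chi)'<1,\qquad |(\log\chi)''|\le N^{-1/2}. \tag{7}
$$
For a positive vector $\pi=(\pi_x)_{x\in\mathcal T}$, set
$$
Z(z)=\sum_x\chi(z+\log\pi_x),\qquad \Omega(z)=Z(z)\,\chi(\log Z(z)-NR)^S,\qquad \Upsilon(\pi)=\int_{\mathbb R}e^{-z}\Omega(z)\,dz .
$$
Thus $Z$ is a smoothed count of the vectors with $\pi_x\ge e^{-z}$. Shifting $z$ shows that $\Upsilon(t\pi)=t\Upsilon(\pi)$ for $t>0$.

Now take $\pi$ to be the posterior of $X$, and put
$$
F(j,\gamma,R)=\mathbb E\Upsilon(\pi),\qquad f_N=N^{-1}\log F.
$$

**Lemma 2.** For all $j,\gamma,R$, we have $|f_N-J_N|\le CN^{-1/2}+N^{-1}\log(1+|R|)$.

*Proof.* See Appendix B.

Given a *base point* $(j,\gamma,R)$, define for $i\in\{0,1\}$, $a\ge0$ and $b\in\mathbb R$
$$
\Lambda_N^i(a,b)=\log\frac{F(j+i,\ \gamma+a/N,\ R+b/N)}{F(j,\gamma,R)}.
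$$
Let $w_0$ be a constant upper bound on $k\operatorname{diam}(\mathcal D)^2/N$, and put $\eta_0=1/(1+w_0)$.

**Lemma 3.**

(a) For $(a,b)$ in a bounded set, $\Lambda_N^i(a,b)$ is bounded uniformly in $N$ and in the base point.

(b) Every sequence of base points has a subsequence along which $\Lambda_N^0,\Lambda_N^1$ converge pointwise to convex functions $\Lambda^0,\Lambda^1$.

(c) Suppose that one of these two limits is affine on both $[0,1]\times\{0\}$ and $\{0\}\times[0,1]$. Then there are $s\in[0,S]$ and $w\in[0,w_0]$ such that, for both values of $i$ and all $(a,b)$,
$$
\Lambda^i(a,b)=-s\Big(b+\frac{aw}2+\frac i2\log(1+w)\Big).
$$

*Proof.* See Appendix C.

Observe that $\frac12\log(1+w)=\min_\eta\{\eta w/2+\psi(\eta)\}$, with minimizer $\eta=1/(1+w)$. In case (c), therefore, $\Lambda^1-\Lambda^0$ is the constant
$$
\Lambda^1-\Lambda^0=\max_{0<\eta\le1}\Lambda^0(\eta,\psi(\eta)), \tag{8}
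$$
and the maximum is attained in $[\eta_0,1]$. This identity lets us exchange one row for an increase in the scalar SNR together with an increase in the list size.

### C. The exponent

**Lemma 4.** For every $R$,
$$
\lim_NJ_N(j_N,0,R)=\sup_{0<\eta\le1}J_0(\eta\kappa,\ R+\kappa\psi(\eta)),
$$
and the supremum may be restricted to $[\eta_0,1]$.

*Proof.* By Lemma 2 we may work with $f_N$. By Lemma 3(a), moving $(j/N,\gamma,R)$ a distance $t$ changes $f_N$ by at most $C(t+1/N)$. In particular, $f_N(0,\cdot,\cdot)\to J_0$ locally uniformly.

*Lower bound.* Fix $\eta\in(0,1]$. For a shift $\xi\in[0,N^{-1/2}]^2$ and $0\le j\le j_N$, let
$$
\gamma_j=\xi_1+\frac{(j_N-j)\eta}N,\qquad R_j=R+\xi_2+\frac{(j_N-j)\psi(\eta)}N .
$$
With base point $(j,\gamma_{j+1},R_{j+1})$,
$$
\log F(j+1,\gamma_{j+1},R_{j+1})-\log F(j,\gamma_j,R_j)=\Lambda^1_N(0,0)-\Lambda^0_N(\eta,\psi(\eta)). \tag{9}
$$
At the same base point, put
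$$
d_j=\Lambda^0_N(2,0)-2\Lambda^0_N(1,0)+\Lambda^0_N(0,2)-2\Lambda^0_N(0,1).
$$
By Lemma 3(b), $d_j\ge-o(1)$ uniformly in $j$ and $\xi$.

Each of the two second differences in $d_j$ is the change in a bounded function of $\xi$ under a shift of $1/N$. The average of $d_j$ over $\xi$ is therefore $O(N^{-1/2})$. Hence some $\xi$ has $\sum_j|d_j|=o(N)$. For this $\xi$, we have $d_j\to0$ uniformly outside a set of $o(N)$ indices.

Along any sequence of the remaining indices, both second differences of the convex limit $\Lambda^0$ vanish, so Lemma 3(c) applies. By (8), the increments (9) at these indices are at least $-o(1)$, uniformly. The other increments are bounded. Summing over $j$ gives
$$
\liminf f_N(j_N,0,R)\ge J_0(\eta\kappa,R+\kappa\psi(\eta)).
$$

*Upper bound.* For $t,\gamma\ge0$, define the Lipschitz function
$$
U(t,\gamma,R)=\max_{\eta_0\le\eta\le1}J_0(\gamma+t\eta,\ R+t\psi(\eta)).
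$$
Since $\psi$ is convex and $J_0$ is nonincreasing in $R$,
$$
U(t+t',\gamma,R)\ge U(t,\gamma+t'\eta,R+t'\psi(\eta))\qquad(t'\ge0,\ \eta_0\le\eta\le1).
$$
Let $U^\epsilon$ be a smooth average of translates of $U$ by vectors in $[0,\epsilon]^3$. It satisfies the same inequality. On $\gamma>0$, define
$$
V=U^\epsilon+\epsilon\big(\gamma-\log\gamma+\sqrt{1+R^2}+(2+\psi(\eta_0))t\big).
$$
Its partial derivatives obey
$$
V_t\ge\eta V_\gamma+\psi(\eta)V_R+\epsilon\qquad(\eta_0\le\eta\le1). \tag{10}
$$

Maximize $f_N(j,\gamma,R)-V(j/N,\gamma,R)$ over $0\le j\le j_N$, $\gamma>0$ and $R\in\mathbb R$. Both $J_N$ and $U^\epsilon$ equal $-SR_++O(1)$ on this domain. By Lemma 2, the maximum is thus attained with $(\gamma,R)$ in a compact subset of $(0,\infty)\times\mathbb R$ that does not depend on $N$.

Suppose that the maximizer has $j\ge1$ along a subsequence. Use the base point $(j-1,\gamma-1/N,R)$, and pass to a further subsequence on which $(j/N,\gamma,R)$ and both $\Lambda_N^i$ converge. With the derivatives of $V$ taken at the limit point, maximality gives
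$$
\Lambda^1(a,b)\le\Lambda^1(1,0)+(a-1)V_\gamma+bV_R,\qquad \Lambda^1(1,0)-\Lambda^0(1,0)\ge V_t .
$$
Convexity forces equality in the first relation on $[0,2]\times\mathbb R$. Lemma 3(c) then gives $\Lambda^0(a,b)=aV_\gamma+bV_R$. By (8), $V_t\le\eta V_\gamma+\psi(\eta)V_R$ for some $\eta\in[\eta_0,1]$, contradicting (10).

For large $N$ the maximum is therefore at $j=0$, where it is at most $O(\epsilon)+o(1)$. Evaluating at $(j_N,\epsilon,R)$ yields
$$
\limsup f_N(j_N,0,R)\le U(\kappa,0,R)+O(\epsilon\log(1/\epsilon)).
$$
Let $\epsilon\downarrow0$. ∎

**Theorem 1.** In the setting of this section, with $j=j_N$ and $\gamma=0$, every $R>0$ other than $\tau h(Q)$ satisfies
$$
\lim_N-\frac1N\log\mathbb P(G>e^{NR})=\mathcal E_{\tau,\kappa,Q}(R).
$$
The exponent is finite for $R<\tau h(Q)$ and infinite for $R>\tau h(Q)$. It vanishes exactly when
$$
R\le R_{\tau,\kappa,Q}:=\max_{0<\eta\le1}\{\tau h(Q,\eta\kappa)-\kappa\psi(\eta)\}.
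$$

*Proof.* Let $\mathcal E^S$ be (4) with $s$ restricted to $[0,S]$. Lemma 4 says that $J_N(j_N,0,R)\to-\mathcal E^S(R)$, with a minimizing $\eta$ in $[\eta_0,1]$. This compact interval does not depend on $S$. Hence $\mathcal E^S\uparrow\mathcal E$ as $S\to\infty$, and the infimum in (4) is attained.

For $\epsilon>0$,
$$
\mathbb P(G>e^{NR})\le e^{NJ_N(j_N,0,R)},\qquad e^{NJ_N(j_N,0,R+\epsilon)}\le\mathbb P(G>e^{NR})+e^{-NS\epsilon}.
$$
Also, $J_N$ is $S$-Lipschitz in $R$. Let $N\to\infty$, then $S\to\infty$, and then $\epsilon\downarrow0$. For every sequence $R_N\to R>0$, we obtain
$$
\text{all limit points of }-\tfrac1N\log\mathbb P(G>e^{NR_N})\text{ lie in }[\mathcal E(R),\mathcal E(R+)]. \tag{11}
$$

If $R>\tau h(Q)$, Lemma 1 gives $\mathcal E(R)=\infty$. Suppose that $R<\tau h(Q)$, and write
$$
\mathcal E(R)=\tau\min_\eta g\Big(\frac{R+\kappa\psi(\eta)}\tau,\ \eta\kappa\Big),\qquad g(b,\gamma)=\sup_{s\ge0}\{sb-\Gamma_Q(s,\gamma)\}. \tag{12}
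$$
The function $g$ is convex in $b$ and infinite for $b>h(Q)$. For $b\le h(Q)$, it is at most $\gamma\operatorname{Var}(Q)/2$ and is uniformly Lipschitz in $\gamma$.

If the minimizer in (12) has $b<h(Q)$, continuity in $b$ gives $\mathcal E(R+)=\mathcal E(R)$. If it has $b=h(Q)$, then $\kappa\psi(\eta)>0$. A small increase in $R$ can then be offset by a small increase in $\eta$, and the same conclusion holds.

Finally, by convexity in $s$, the supremum in (4) is zero exactly when $R+\kappa\psi(\eta)\le\tau h(Q,\eta\kappa)$. ∎

*Remark 1.* The number $R_{\tau,\kappa,Q}$ is the conditional entropy given by the replica formula [14]–[17]. The content of Theorem 1 is the exponent above that value.

### D. Non-convexity

**Proposition 1.** For every $Q$ with $h(Q)>0$, there are $\tau,\kappa>0$ for which $\mathcal E_{\tau,\kappa,Q}$ is not convex on $(0,\tau h(Q))$.

*Proof.* Take $\lambda=r^{-1}\log Q$ in the definition of $\Gamma_Q$ and apply (6). For integer $s\ge1$, this gives
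$$
\Gamma_Q(s,\gamma)\le sLe^{-\gamma/(4r)}\le 8Ls^2/\gamma.
$$
Choosing $s=\lfloor\gamma b/(16L)\rfloor$ shows that $g(b,\gamma)\ge\gamma b^2/(64L)$ whenever $\gamma b\ge16L$.

Put $h=h(Q)$ and $\kappa=\delta\tau$, with $\delta$ small and then $\tau$ large. The constants below depend only on $Q$ and $\mathcal D$. We use $-\frac12-\frac12\log\eta\le\psi(\eta)\le-\frac12\log\eta$.

At $R=\delta\tau$, the choice $\eta=e^{2-2h/\delta}$ in (12) has $b\le h$. Hence
$$
\mathcal E(\delta\tau)\le C\tau^2\delta e^{-2h/\delta}.
$$
At $R=\delta^2\tau$, any $\eta$ giving a finite value has $b\in[\delta^2,h]$ and $\eta\ge e^{-1-2b/\delta}$. For large $\tau$, the lower bound on $g$ applies to all such $\eta$. Therefore
$$
\mathcal E(\delta^2\tau)\ge c\tau^2\delta\min_{\delta^2\le b\le h}b^2e^{-2b/\delta}=c\tau^2\delta h^2e^{-2h/\delta}.
$$
The ratio $\mathcal E(\delta^2\tau)/\mathcal E(\delta\tau)$ is thus bounded below independently of $\delta$. But $\mathcal E$ vanishes near zero, because $R_{\tau,\kappa,Q}\ge\tau h(Q,\kappa)>0$. Convexity would make the ratio at most $\delta$. ∎

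## IV. Complexity of Causal Tree Search

We return to the model (2). A level $k\approx\tau N$ has about $\kappa(\tau)N$ rows, where $\kappa(\tau)=(\alpha+\tau)_+$.

### A. The type of a partial vector

Write $\operatorname{wt}(Q)=1-Q(0)$. Let $Q_*$ maximize $h(Q)$ subject to $\operatorname{wt}(Q)\le\theta$. Explicitly, $Q_*(0)=\max(1-\theta,1/L)$, and the nonzero symbols are equally likely.

Call $(\tau,Q)$ *admissible* if $\tau\in[0,\rho]$ is finite and $\tau\operatorname{wt}(Q)\le\theta\rho$. For $\rho<\infty$, define
$$
I(\tau,Q)=\rho h(Q_*)-\tau h(Q)-\max\{(\rho-\tau)h(Q'):\ \tau\operatorname{wt}(Q)+(\rho-\tau)\operatorname{wt}(Q')\le\theta\rho\}.
$$
For $\rho=\infty$, define $I(\tau,Q)=\tau D(Q\|Q_*)$, where $D$ is relative entropy. By strict concavity of entropy, $I\ge0$, with equality exactly when $\tau=0$ or $Q=Q_*$.

Let $q_k(Q)$ be the probability that $x_t^k$ has type $Q$. If $k/N\to\tau<\infty$, $Q_N\to Q$ and $k\operatorname{wt}(Q_N)\le l$, then
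$$
-N^{-1}\log q_k(Q_N)\to I(\tau,Q). \tag{13}
$$
For finite $\rho$, this follows by counting completions with Stirling's formula. For infinite $\rho$, condition on any $o(m)$ entries of $x_t$. The type of the remaining entries still converges to $Q_*$, so by exchangeability the next entry has law $Q_*+o(1)$. The chain rule then gives (13).

The exponent of the tree is
$$
E(R)=\inf_{(\tau,Q)\text{ admissible}}\big\{I(\tau,Q)+\mathcal E_{\tau,\kappa(\tau),Q}(R)\big\}. \tag{14}
$$
It is nondecreasing, so it has at most countably many discontinuities.

### B. Column orders and deep levels

The next lemma will show that choosing the column order cannot change the exponent.

**Lemma 5.** Let $k=O(N)$, $0<\epsilon<1$ and $\|A-A'\|_F\le\epsilon^2N$. With $K'=Ke^{C\epsilon^2N}$, where $C$ does not depend on $\epsilon$,
$$
\varepsilon_k(A',K')\le e^{\epsilon N/2}\,\varepsilon_k(A,K)^{1-\epsilon},\qquad 1-\varepsilon_k(A,K)\le e^{\epsilon N/2}\,(1-\varepsilon_k(A',K'))^{1-\epsilon}.
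$$
Moreover, fix $\epsilon$, and let $\mathcal A$ be a set of matrices with Gaussian measure at least $e^{-O(N)}$. With probability tending to one, $A_k$ is within Frobenius distance $\epsilon^2N$ of $\mathcal A$ for every column order.

*Proof.* See Appendix D.

When $\rho=\infty$, we must also control the levels with $k\gg N$.

**Lemma 6.** For each integer $s\ge1$, there are $T,c>0$ such that, for large $m$ and all $TN\le k\le m$,
$$
(\mathbb EG_k^s)^{1/s}\le\exp\big(Lk\,e^{-k/(20sN)}\big)+e^{-ck}.
$$

*Proof.* See Appendix E.

### C. The optimal exponent

**Theorem 2.** Assume (2), and let $R>0$ be a continuity point of $E$. Then
$$
-\frac1N\log\mathbb E\,\varepsilon(H,e^{NR})\to E(R),\qquad -\frac1N\log\varepsilon(H,e^{NR})\to E(R)\quad\text{in probability}.
$$
Both limits also hold for the loss probability of Table I with $K=e^{NR}$, and for the tail probability $\mathbb P(\mathcal C>e^{NR}\mid H)$.

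*Proof.* Let $\bar\varepsilon_k(K)=\mathbb E\,\varepsilon_k(A_k,K)$ in the given column order. Let $G_{k,Q}$ be the level-$k$ rank when the input is uniform on type $Q$. Revealing the type can only help, and lists for the at most $(k+1)^L$ types can be merged. Hence
$$
\max_Qq_k(Q)\,\mathbb P(G_{k,Q}>K)\le\bar\varepsilon_k(K)\le\sum_Qq_k(Q)\,\mathbb P\Big(G_{k,Q}>\frac K{(k+1)^L}\Big). \tag{15}
$$

*Achievability.* Let $K=e^{N(R+o(1))}$, and fix an integer $s\ge1$. By Lemma 6 and Markov's inequality, there is a $T$ such that, for large $m$,
$$
\sum_{k\ge TN}\bar\varepsilon_k(K)\le me^{-NsR/2}.
$$
The levels $k<TN$ contribute polynomially many terms to the upper bound (15). Choose the largest term, and pass to a subsequence on which its level and type converge to an admissible pair $(\tau,Q)$. By (11), (13) and $\log m=o(N)$, along this subsequence
$$
\liminf-\frac1N\log\sum_k\bar\varepsilon_k(K)\ge\min\big\{sR/2,\ I(\tau,Q)+\mathcal E_{\tau,\kappa(\tau),Q}(R)\big\}. \tag{16}
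$$
The argument can be started from any subsequence, and $s$ is arbitrary. So the lower limit along the full sequence is at least $E(R)$.

By (3) and $\mathcal C\le4Lm\max_kG_k$, this gives the required upper bounds on all three averaged probabilities. Markov's inequality gives the bounds in probability.

*Converse.* We may assume $E(R)<\infty$. Fix $R'>R$ and an admissible pair for which
$$
B:=I(\tau,Q)+\mathcal E_{\tau,\kappa(\tau),Q}(R')<\infty.
$$
Then $\tau>0$. Choose levels $k\le m$ and feasible types converging to this pair, moving $o(1)$ mass to the symbol $0$ if necessary.

Take $\epsilon$ so small that $R+C\epsilon^2<R'$, and put $K'=e^{N(R+C\epsilon^2)}$. By (11), (13) and (15), we have $\bar\varepsilon_k(K')\ge e^{-N(B+o(1))}$. The set
$$
\mathcal A=\{A':\varepsilon_k(A',K')\ge\bar\varepsilon_k(K')/2\}
$$
has measure at least $\bar\varepsilon_k(K')/2$. By Lemma 5, with probability tending to one, every column order satisfies
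$$
-\frac1N\log\varepsilon_k(A_k,e^{NR})\le\frac{B+\epsilon/2+o(1)}{1-\epsilon}.
$$
Apply (3). Let $\epsilon\downarrow0$, optimize over the pair, and let $R'\downarrow R$. This proves the converse in probability, and hence also on average. The other two probabilities in the statement are at least $\varepsilon(H,e^{NR})$. ∎

*Remark 2.* If $\rho<\infty$, then $\mathcal C\le e^{O(N)}$. Integrating the tail gives every positive moment:
$$
N^{-1}\log\mathbb E\,\mathcal C^s\to\sup_{R>0}\{sR-E(R)\}\qquad(s>0).
$$

### D. The threshold

Define
$$
R_*=\sup_{0\le\tau\le\rho,\ \tau<\infty}\ \max_{0<\eta\le1}\big\{\tau h(Q_*,\eta\kappa(\tau))-\kappa(\tau)\psi(\eta)\big\}. \tag{17}
$$

**Theorem 3.** Assume (2).

(a) If $R>R_*$, then for large $m$ the algorithm of Table I with $K=e^{NR}$ loses $x_t$ with probability at most $e^{-cN}$.

(b) If $0<R<R_*$, then $\varepsilon(H,e^{NR})\ge1-e^{-cN}$ with probability tending to one.

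*Proof.* For (a), apply (16) to a subsequence that realizes the lower limit. That estimate did not use continuity of $E$. Its right side is positive. Indeed, $I(\tau,Q)=0$ requires $\tau=0$ or $Q=Q_*$, and in either case $R>R_{\tau,\kappa(\tau),Q}$.

For (b), choose $\tau>0$ and $\delta>0$ such that $R_{\tau,\kappa(\tau),Q}>R+4\delta$ throughout a closed neighborhood of $Q_*$. Let $k/N\to\tau$. By (13), the types outside this neighborhood have exponentially small total probability.

Condition on a type in the neighborhood, with type class $\mathcal T$. The negative logarithm of the posterior probability of the true vector $X$ is
$$
\imath=\log\sum_{x\in\mathcal T}\exp\frac{\|\nu_k\|^2-\|\nu_k+A_k(X-x)\|^2}{2N}.
$$
By permutation symmetry, its conditional law given $X$ does not depend on $X$.

We use Gaussian concentration, as in [22]. As a function of $(A_k,\nu_k/\sqrt N)$, the variable $\imath$ is $O(\sqrt N)$-Lipschitz on the convex set $\{\|A_k\|\le C\sqrt N,\ \|\nu_k\|\le CN\}$. The complement of this set has exponentially small probability. Applying concentration to a Lipschitz extension gives numbers $h_N$ such that
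$$
\mathbb P(|\imath-Nh_N|>\delta N)\le e^{-cN},
$$
uniformly over the types.

The rank is at most $e^\imath$. If $h_N\le R+3\delta$ along some convergent sequence of these types, the rank would exceed $e^{N(R+4\delta)}$ with exponentially small probability. This contradicts (11), because the exponent vanishes at and slightly above $R+4\delta$. Hence $\imath>N(R+2\delta)$ except with exponentially small probability.

In a list of size $e^{N(R+\delta)}$, the vectors with posterior probability below $e^{-N(R+2\delta)}$ have total mass at most $e^{-\delta N}$. Therefore
$$
1-\bar\varepsilon_k(e^{N(R+\delta)})\le e^{-cN}.
$$
The set $\mathcal A=\{A':1-\varepsilon_k(A',e^{N(R+\delta)})\le2e^{-cN}\}$ has measure at least $1/2$. Apply Lemma 5 to this set, using its second inequality with a small $\epsilon$, and then use (3). ∎

## V. An Application: Square Systems at High SNR

A *causal decoder of width $K$* is a causal search that keeps at most $K$ nodes per level and outputs a leaf whose whole path was kept.

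**Corollary 1.** Let $n=m$, $l/m\to\theta\in(0,1]$ and $\log m\ll\sigma^2\ll m/\log m$. Then
$$
R_*=\max_{\gamma>0}\frac\gamma2\big(e^{2h(Q_*,\gamma)}-1\big).
$$
For $R>R_*$, Table I with width $e^{R\sigma^2}$ solves (1) with probability tending to one. For $R<R_*$, every causal decoder of that width solves (1) with probability tending to zero.

If in addition $\sigma^2\ll\sqrt m$, then at each continuity point $R>0$ of $E$, the least block error probability of such a decoder is $e^{-(E(R)+o(1))\sigma^2}$.

*Proof.* Here $\rho=\infty$ and $\kappa(\tau)=\tau$. Substituting $\gamma=\eta\tau$ in (17) gives
$$
R_*=\sup_{\gamma>0}\ \gamma\max_{0<\eta\le1}\frac{h(Q_*,\gamma)-\psi(\eta)}{\eta}.
$$
The fraction is concave in $1/\eta$ and is largest at $\eta=e^{-2h(Q_*,\gamma)}$. This gives the formula. The supremum over $\gamma$ is attained because $h(Q_*,\gamma)$ decays exponentially.

By Lemma 6 with $s=1$ and $k=m$, the ML error probability is at most
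$$
\mathbb EG_m-1\le\exp(Lm\,e^{-m/(20N)})-1+e^{-cm}.
$$
This tends to zero. When $N\ll\sqrt m$, it is eventually smaller than $e^{-CN}$ for every $C$.

Table I outputs $x_t$ whenever it retains $x_t$ and $x_t$ is the ML solution. A decoder that loses $x_t$ cannot output it. The claims now follow from Theorems 2 and 3. ∎

*Remark 3.* In this regime, the decoder of [1] with a fixed radius $d^2\ge m\sigma^2$ is far from optimal. Take $k=\lfloor c\sigma\sqrt m\rfloor$, which is less than $l$ for large $m$. With probability tending to one, $\|A_k\|\le3\sqrt k$ and $\|\nu_k\|\le2\sigma\sqrt k$. Every level-$k$ node then has partial distance at most $3k\operatorname{diam}(\mathcal D)+2\sigma\sqrt k$, which is below $d$ for small $c$. The decoder visits all $L^k$ of these nodes. The logarithm of this count exceeds $R_*\sigma^2$ by a factor of order $\sqrt m/\sigma$, which diverges.

## VI. Conclusion

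For Gaussian systems satisfying (2), we have found the optimal exponential tradeoff between the budget of a causal tree search and the probability of losing the true sparse vector. A $K$-best search that includes the sparse prior in its metric attains it, and reordering the columns on the basis of the matrix gives no gain in the exponent. The result rests on a formula for the list-decoding exponent at one level, which remains valid where that exponent is not convex.

The corresponding tradeoff remains open for regularized trees, for orderings that depend on the observation, and for the Toeplitz matrices that arise in sparse channel estimation.

## Appendix

### A. Proof of Lemma 1

In the definition of $\Gamma_Q$, the symbols outside the support of $Q$ can be removed by sending their $\lambda_x$ to $-\infty$. The objective is invariant under adding a constant to $\lambda$. Modulo constants, it is coercive, since the logarithmic term is at least $r\max_x\lambda_x$, and its Hessian is positive definite. The minimizer is therefore unique modulo constants and smooth in $r>0$.

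At $r=1$ the minimizer is $\lambda=\log Q$. This gives $\Gamma_Q(0,\gamma)=0$, and differentiating the objective there gives $\partial_s\Gamma_Q(0,\gamma)=h(Q,\gamma)$.

Write $z_x(y)=e^{\lambda_x}\phi(y-\sqrt\gamma x)^{1/r}$. Let $P_\lambda$ be the law of $(X_1,Y_1)$ with density proportional to $z_x(y)(\sum_{x'}z_{x'}(y))^{s}$. Integration by parts shows that the $\gamma$-derivative of the objective is
$$
-\frac s{2r}\,\mathbb E_\lambda\operatorname{Var}(X_1\mid Y_1).
$$
This gives the uniform Lipschitz bound.

Jensen's inequality gives $\sum_xz_x\ge\prod_x(z_x/Q(x))^{Q(x)}$. Raising this to the power $r$ and integrating yields $\Gamma_Q\ge sh(Q)-\gamma\operatorname{Var}(Q)/2$. The function $Q\mapsto\Gamma_Q+h(Q)$ is thus finite, concave and upper semicontinuous on a simplex. Hence it is continuous [23, Thm. 10.2].

At the minimizer for $Q_N$, the first marginal of $P_\lambda$ is $Q_N$. Under the product law $P_\lambda^{\otimes k}$,
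$$
\int\Big(\sum_{x\in\mathcal T}\phi(y-\sqrt\gamma x)^{1/r}\Big)^rdy=e^{k(\Gamma_{Q_N}(s,\gamma)+h(Q_N))}\ \mathbb E_\lambda\big[P_\lambda(X\in\mathcal T\mid Y)^r\big].
$$
The last expectation is at most $1$. By Jensen's inequality, it is at least $P_\lambda(X\in\mathcal T)^r\ge(k+1)^{-rL}$. Together with (5) and $\log|\mathcal T|=kh(Q_N)+O(\log(k+1))$, this proves
$$
N^{-1}\log\mathbb EG^s\to\tau\Gamma_Q(s,\gamma)\qquad(j=0).
$$
Taking $\tau=1$ shows that $\Gamma_Q$ is convex in $s$ and lies in $[0,sh(Q)]$.

Put $u(s)=\tau\Gamma_Q(s,\gamma)$. Since $\min(1,t^S)\le t^s$ for $0\le s\le S$, we have $\limsup J_N(0,\gamma,R)\le J_0(\gamma,R)$.

For $s>0$, tilt the law by $G^s$. Differentiability of $u$ and Chernoff's bound show that $N^{-1}\log G\to u'(s)$ in probability under the tilt. Consequently,
$$
\liminf J_N(0,\gamma,R)\ge u(s)-su'(s)-S(R-u'(s))_+ .
$$
Choose $s$ to minimize $u(s)-sR$ on $[0,S]$, or let $s\downarrow0$ if that minimizer is zero. The right side becomes $J_0(\gamma,R)$. ∎

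### B. Proof of Lemma 2

Sort the posterior as $\pi_1\ge\pi_2\ge\cdots$. Let $\omega(t)=t\min\{1,(te^{-NR})^S\}$. This function is increasing, and $\omega(ut)\le u^{1+S}\omega(t)$ for $u\ge1$.

Let $\mathcal I$ be the set of powers of two in $[1,|\mathcal T|]$. It has $O(N)$ elements, and
$$
\max_{i\in\mathcal I}i\min(1,e^z\pi_i)\le\sum_i\min(1,e^z\pi_i)\le\sum_{i\in\mathcal I}i\min(1,e^z\pi_i).
$$
Using (7) and shifting $z$ in each term, we obtain
$$
\Upsilon(\pi)=e^{O(\sqrt N)}\sum_{i\in\mathcal I}\pi_i\int e^{-z}\omega(i\min(1,e^z))\,dz.
$$
The integral equals $\omega(i)\,[1+1/S+(\log i-NR)_+]$. The bracket lies between $1$ and $CN(1+|R|)$.

Finally, grouping indices into dyadic blocks shows that $\sum_{i\in\mathcal I}\pi_i\omega(i)$ is within a constant factor of $\sum_i\pi_i\omega(i)/i$. The latter is the conditional expectation of $\min\{1,(Ge^{-NR})^S\}$ given the data. ∎

### C. Proof of Lemma 3

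Let $\mathbb P'$ be the law of the data and $z$ obtained by weighting with $e^{-z}\Omega(z)/F$. Given the data and $z$, let $\mu$ be the probability measure on $\mathcal T$ proportional to $\chi(z+\log\pi_x)$. Write $\langle\cdot\rangle$ for the average over independent samples from $\mu$. Define
$$
\beta_x=(\log\chi)'(z+\log\pi_x),\qquad s=S\,(\log\chi)'(\log Z-NR),\qquad r=1+s .
$$
In this proof $s\in[0,S]$ is random. The error bounds in Steps 1–3 are uniform in the base point.

*Step 1: $\beta_x$ is close to $1/r$.* Differentiating in $z$ gives
$$
(\log\Omega)'=r\langle\beta\rangle,\qquad (\log\Omega)''=r\operatorname{Var}_\mu(\beta)+O(N^{-1/2}).
$$
The function $e^{-z}\Omega$ and its derivative vanish at $\pm\infty$, so $\int(e^{-z}\Omega)''dz=0$. It follows that
$$
\mathbb E'\big[(r\langle\beta\rangle-1)^2+r\operatorname{Var}_\mu(\beta)\big]=O(N^{-1/2}).
$$
Hence
$$
\mathbb E'\langle(\beta_x-1/r)^2\rangle=O(N^{-1/2}). \tag{18}
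$$

*Step 2: adding an observation.* Raising $\gamma$ by $a/N$ is equivalent to observing $\sqrt a\hat X$ in fresh standard Gaussian noise. Under a reference law $\mathbb P_0$, let $g,g',y$ be independent, with $g,g'$ standard Gaussian vectors and $y$ of density $\phi_0(y)=e^{-|y|}/2$. The added observations have log-likelihood ratio
$$
\zeta_x=i\log\frac{\phi(y-g\cdot\hat x)}{\phi_0(y)}+\sqrt a\,g'\cdot\hat x-\frac a2\|\hat x\|^2 .
$$
For bounded $a$ and each fixed $p\ge1$, the quantities $\mathbb E_0|\zeta_x|$ and $\mathbb E_0e^{p\zeta_x}$ are bounded uniformly in $x$ and $N$.

By homogeneity of $\Upsilon$, the new value of $F$ is $\mathbb E\mathbb E_0\Upsilon((\pi_xe^{\zeta_x})_x)$, computed with $R+b/N$ in place of $R$. Thus
$$
e^{\Lambda_N^i(a,b)}=\mathbb E'\mathbb E_0[\Omega_{\rm new}/\Omega].
$$
Put $\Delta=\log(Z_{\rm new}/Z)$. By (7),
$$
e^\Delta=\big\langle e^{\beta_x\zeta_x+O(\zeta_x^2/\sqrt N)}\big\rangle,\qquad \log\frac{\Omega_{\rm new}}\Omega=r\Delta-sb+O\Big(\frac{(\Delta-b)^2}{\sqrt N}\Big).
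$$
The exponent inside the average lies between $0$ and $\zeta_x$. Therefore
$$
-\langle|\zeta|\rangle\le\Delta\le\log\langle1+e^\zeta\rangle,\qquad \Omega_{\rm new}/\Omega\le e^{S|b|}\langle1+e^\zeta\rangle^{1+S}.
$$
These bounds give tightness and uniform integrability. By (18), $e^\Delta-\langle e^{\zeta/r}\rangle\to0$ in probability, and so
$$
e^{\Lambda_N^i(a,b)}=\mathbb E'\mathbb E_0\big[e^{-sb}\langle e^{\zeta/r}\rangle^r\big]+o(1). \tag{19}
$$
We also have $\log(\Omega_{\rm new}/\Omega)\ge-(1+S)\langle|\zeta|\rangle-S|b|$. With Jensen's inequality and the upper bound above, this proves (a).

*Step 3: convexity.* For fixed $r$ and $\mu$, and with $i=0$, let
$$
\ell_\mu(a)=\log\mathbb E_0\langle e^{\zeta/r}\rangle^r.
$$
Put $D_{uv}=\|\hat x^u-\hat x^v\|^2/2$, where $x^1,x^2,\dots$ are independent samples from $\mu$. All vectors in $\mathcal T$ have the same norm, so
$$
\ell_\mu(a)=-\tfrac a2\|\hat x\|^2+\log\mathbb E_0\big\langle e^{\sqrt t\,g'\cdot\hat x}\big\rangle^r,\qquad t=a/r^2 .
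$$
By the heat equation, the derivatives of the last term at $t=0$ are polynomials in $r$ with bounded coefficients. They can therefore be computed at integer $r$, where
$$
\ell_\mu(a)=\log\Big\langle\exp\Big(-\frac a{r^2}\sum_{u<v\le r}D_{uv}\Big)\Big\rangle .
$$
For every real $r\ge1$, this gives
$$
\ell_\mu'(0)=-\frac s{2r}\langle D_{12}\rangle,\qquad \ell_\mu''(0)=\frac s{2r^3}\big[\operatorname{Var}_\mu(D_{12})+2(s-1)\operatorname{Cov}_\mu(D_{12},D_{13})\big].
$$
For any symmetric function of two independent samples, this covariance lies between $0$ and half the variance. Writing $Y=sD_{12}/(2r)$ and using $\min(1,s)\ge s/r$, we get
$$
\ell_\mu'(0)=-\langle Y\rangle,\qquad \ell_\mu''(0)\ge\frac2{r^2}\operatorname{Var}_\mu(Y). \tag{20}
$$
Splitting the Gaussian observation into two independent parts shows that $e^{\ell_\mu(a+a')-\ell_\mu(a)}$ is an average of $e^{\ell_{\mu'}(a')}$ over reweighted measures $\mu'$. Hence $\ell_\mu$ is convex on $[0,\infty)$, and its first three derivatives are uniformly bounded.

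Let $\mathbb P^0$ be the law of $(s,\mu)$ under $\mathbb P'$. Let $\zeta^{\rm row}$ be the row term of $\zeta$ when $i=1$. Define $\mathbb P^1$ by weighting $\mathbb P'\otimes\mathbb P_0$ with $\langle e^{\zeta^{\rm row}/r}\rangle^r$, and replacing $\mu$ by the normalized measure $e^{\zeta^{\rm row}/r}\mu$. Then (19) becomes
$$
\Lambda_N^i(a,b)=\Lambda_N^i(0,0)+\log\mathbb E^i e^{-sb+\ell_\mu(a)}+o(1). \tag{21}
$$
The middle term is convex, with uniformly bounded derivatives up to order three. This proves (b).

*Step 4: affine limits.* Suppose that $\Lambda^i$ is affine on the two segments. The bound on third derivatives implies that both pure second derivatives of the middle term of (21) tend to zero at the origin. These derivatives are
$$
\operatorname{Var}^i(s)\qquad\text{and}\qquad \mathbb E^i\ell_\mu''(0)+\operatorname{Var}^i(\ell_\mu'(0))\ge c\operatorname{Var}^i(Y).
$$
The last variance includes the sampling of $x^1,x^2$, and the inequality follows from (20). Along a subsequence, $(s,Y)$ therefore converges in $\mathbb P^i$-probability to a constant $(s_0,Y_0)$.

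The same convergence holds under $\mathbb P^0$ when $i=1$. Indeed, on the space that includes the new row and the two samples, the density of $\mathbb P^1$ with respect to $\mathbb P^0\otimes\mathbb P_0$ is proportional to
$$
e^{(\zeta^{\rm row}_{x^1}+\zeta^{\rm row}_{x^2})/r}\,\langle e^{\zeta^{\rm row}/r}\rangle^{r-2}.
$$
The normalizing constant is bounded above and below, and the logarithm of the density is tight under $\mathbb P^0\otimes\mathbb P_0$. Events of vanishing $\mathbb P^1$-probability thus have vanishing $\mathbb P^0$-probability.

If $s_0=0$, then (19) and $\mathbb E_0e^{\zeta_x}=1$ give $\Lambda^0=\Lambda^1=0$, as required.

Suppose that $s_0>0$, and put $r_0=1+s_0$. Then $D_{12}\to v:=2r_0Y_0/s_0$ in probability. Since $D_{12}$ is bounded, the centered vectors $\tilde x=\hat x-\langle\hat x\rangle$ satisfy
$$
\|\tilde x^1\|^2\to v,\qquad \tilde x^1\cdot\tilde x^2\to0
$$
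in probability.

The expectation $\mathbb E_0\langle e^{\zeta/r}\rangle^r$ is unchanged when $\hat x$ is replaced by $\tilde x$. This is because the reference densities of the observed outputs cancel, after which those outputs can be translated. Make this replacement.

For fixed $y$, the first two moments of $\langle e^{\zeta/r}\rangle$ over $(g,g')$ depend on the samples only through the Gram matrix of $\tilde x^1,\tilde x^2$. Its limit shows that the variance vanishes. Thus $\langle e^{\zeta/r}\rangle$ converges in probability to
$$
\mathbb E_W\Big[\Big(\frac{\phi(y-\sqrt vW)}{\phi_0(y)}\Big)^{i/r_0}\Big]\ \mathbb E_W\big[e^{(\sqrt{av}\,W-av/2)/r_0}\big],\qquad W\sim\mathcal N(0,1).
$$
Raise this to the power $r_0$ and integrate against $\phi_0$. The Gaussian integrals give
$$
(1+v/r_0)^{-is_0/2}\,e^{-as_0v/(2r_0)}.
$$
By (19) and uniform integrability, (c) holds with $s=s_0$ and $w=v/r_0\le w_0$. ∎

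### D. Proof of Lemma 5

Sudakov's inequality [24] states that a set $B$ can be covered by at most $\exp\big(C(\mathbb E\sup_{b\in B}g\cdot b)^2/t^2\big)$ balls of radius $t$, where $g$ is standard Gaussian.

For $B=\{(A'-A)x:x\in\mathcal D^k\}$, the expected supremum is at most $\|A'-A\|_F\max\|x\|\le C\epsilon^2N^{3/2}$. Thus $B$ is covered by at most $e^{C\epsilon^2N}$ balls of radius $\epsilon N$. Call their centers $c_i$.

Let $\mathcal L$ be an optimal list decoder of size $K$ for $A$. For $A'$, use the list $\bigcup_i\mathcal L(y'-c_i)$, which has size at most $K'$. For each input $x$, there is an $i$ such that
$$
y'-c_i=Ax+e_x+\nu_k,\qquad \|e_x\|\le\epsilon N.
$$
The likelihood ratio between $\mathcal N(e_x,NI)$ and $\mathcal N(0,NI)$, in either direction, has $L^{1/\epsilon}$ norm at most $e^{\epsilon N/2}$. Apply Hölder's inequality to the events $x\notin\mathcal L$ and $x\in\mathcal L$. Averaging over $x$, using concavity of $t^{1-\epsilon}$, gives the two inequalities.

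For a fixed column order, Gaussian concentration [25] gives
$$
\mathbb P(A_k\in\mathcal A)\ \mathbb P(\operatorname{dist}(A_k,\mathcal A)\ge t)\le e^{-t^2/4}.
$$
At $t=\epsilon^2N$, the second probability is at most $e^{O(N)-\epsilon^4N^2/4}$. Only the ordered choice of the last $k$ columns matters. There are at most $m^k=e^{o(N^2)}$ such choices, so a union bound completes the proof. ∎

### E. Proof of Lemma 6

Apply (5) and (6) given $A_k$, with $a_x=A_kx/\sqrt N$. If $x$ and $x'$ differ in $i$ positions and $A_k$ has $j$ rows, then
$$
\mathbb E\,e^{-s\|A_k(x-x')\|^2/(4rN)}=\Big(1+\frac{s\|x-x'\|^2}{2rN}\Big)^{-j/2}\le\Big(1+\frac i{4N}\Big)^{-j/2}.
$$
For large $T$, we have $j\ge k/2$. Minkowski's inequality now gives
$$
(\mathbb EG_k^s)^{1/s}\le\sum_{i=0}^k\binom kiL^i\Big(1+\frac i{4N}\Big)^{-k/(4s)}.
$$
For $i\le N$, use $\log(1+i/(4N))\ge i/(5N)$. These terms sum to at most
$$
(1+Le^{-k/(20sN)})^k\le\exp(Lk\,e^{-k/(20sN)}).
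$$

Choose $\delta>0$ so small that $\sum_{i\le\delta k}\binom kiL^i\le(5/4)^{k/(8s)}$. The terms with $N<i\le\delta k$ then sum to at most $(5/4)^{-k/(8s)}$. The terms with $i>\delta k$ sum to at most $(1+L)^k(1+\delta T/4)^{-k/(4s)}$, which is below $2^{-k}$ for large $T$. ∎
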